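# Finding the Most Preferred Point in Multiobjective Linear Programming: The Cost of Showing Only Nondominated Points

Claude

*Autonomous unpublished manuscript*

Abstract- **We ask how many pairwise comparisons a decision maker must make to find a nearly most preferred solution of a linear program with $p$ objectives, if only nondominated points are shown. Preferences are continuous, monotone and quasiconvex, but need not be smooth, and answers are exact. For every fixed relative accuracy $\epsilon\le 1/7$, the worst-case number is $2^{\Theta(p)}$. The lower bound holds for randomized methods and convex piecewise linear preferences, even if each question reveals the preferences on a whole nondominated face. In contrast, $O(p^6\log p\,\log(p/\epsilon))$ comparisons suffice if all maximal nondominated faces have dimension $p-1$. The same number suffices for every problem if feasible points arbitrarily close to the nondominated set may be shown. We count questions, not computation.**

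## 1 Introduction

A multiple objective linear program (MOLP) usually has infinitely many nondominated points, and a decision maker (DM) has to choose one of them. A dominated point need never be the final choice, so it is common practice not to show such points at all. Discrete representations follow this rule by definition, and many interactive methods follow it as well.

Shao and Ehrgott [15] compute a representation by shooting rays at the feasible set in objective space and discarding the dominated points that are hit. Their purpose is to let the DM navigate among the remaining points to the one she prefers most. They state quality bounds under the assumption that all maximal nondominated faces have dimension $p-1$, and they leave the final choice as a subject for further work.

We study that final choice. A representation may have to be exponentially large in $p$, but one might hope that an adaptive method needs to show only a few of its points. For monotone quasiconvex preferences and exact answers we prove the following.

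1. The hope fails. On an explicit MOLP, every method that shows only nondominated points needs $2^{\Omega(p)}$ questions to come within one seventh of the objective ranges. This persists on a set of objective matrices with nonempty interior.
2. If the nondominated faces have dimension at most $d$, where $1\le d\le (p-1)/14$, the worst-case number of comparisons for a fixed accuracy $\epsilon\le 1/7$ is $(p/d)^{\Theta(d)}$. A representation computed without the DM attains the upper bound.
3. Under the dimension assumption of [15], polynomially many comparisons of nondominated points suffice.
4. For every MOLP, polynomially many comparisons suffice if the dominated points hit by the rays are kept. They also suffice if feasible points within any prescribed positive distance of the nondominated set may be shown.

Thus dominated points, although useless as solutions, can be indispensable as questions.

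Sections 2 and 3 fix the model and review earlier work. Section 4 proves the first two statements and Section 5 the last two. Section 6 applies the construction to a discrete minimization problem.

## 2 Preferences and Questions

Let $p\ge2$ and let $Y\subset\mathbb R^p$ be a nonempty polytope. The relations $\le$ and $<$ between vectors hold in every component, and $e$ is the vector of ones. Let $y^I_i$ and $y^{AI}_i$ be the minimum and maximum of $y_i$ over $Y$. The vector of ranges is $w=y^{AI}-y^I$.

**Definition 1.** A *preference function* is a continuous quasiconvex function $u:\mathbb R^p\to\mathbb R$ such that $y<y'$ implies $u(y)<u(y')$. Smaller values are preferred.

By continuity, $y\le y'$ implies $u(y)\le u(y')$.

**Definition 2.** Let $0<\epsilon<1$. A point $\hat y\in Y$ is *$\epsilon$-optimal* if $u(\hat y)\le u(y+\epsilon w)$ for all $y\in Y$.

This notion depends only on the order induced by $u$, and not on the units of the objectives.

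**Definition 3.** Let $S\subseteq Y$. An *$S$-method* knows $Y$ but not $u$. It adaptively asks comparisons "is $u(y)\le u(y')$?" with $y,y'\in S$, and then outputs a point of $Y$. It may use randomness and unlimited computation.

## 3 Existing Methods

### 3.1 Preliminaries

We consider the MOLP
$$\min\{Cx:x\in X\},\tag{1}$$
where $X$ is a nonempty polytope and $C$ has $p$ rows. From now on $Y=CX$.

A point $y\in Y$ is *nondominated* if no other $y'\in Y$ satisfies $y'\le y$. Its preimages in $X$ are *efficient*, and $Y_N$ is the set of nondominated points. A face of $Y$ contained in $Y_N$ is a *nondominated face*. It is *maximal* if no other such face contains it.

We use three standard facts [4].

- Every $y\in Y$ satisfies $y'\le y$ for some $y'\in Y_N$.
- Every minimizer of a weighted sum with positive weights is nondominated.
- $Y_N$ is the union of the maximal nondominated faces.

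By the first fact we may assume that the output of a method is nondominated.

For lower bounds we allow a stronger kind of question.

**Definition 4.** A *face query* names a maximal nondominated face and receives the restriction of $u$ to that entire face.

Two face queries simulate a comparison of nondominated points. Likewise, $N$ face queries simulate ranking or scoring $N$ nondominated points, or a search along $N$ nondominated edges.

### 3.2 Survey of Existing Methods

Sayin [13] introduces quality measures for discrete representations. Benson and Sayin [1] and Das and Dennis [3] generate points by shooting rays, and [15] combines their methods. Papadimitriou and Yannakakis [11] use a grid to obtain approximately dominating sets, whose size is exponential in $p$.

Among interactive methods, Zionts and Wallenius [18] ask about efficient trade-offs, and Steuer and Choo [16] ask for the best member of a sample of nondominated points. Geoffrion, Dyer and Feinberg [6] ask for marginal rates of substitution. These also concern directions that leave $Y_N$, so our lower bound does not apply to them. Korhonen, Wallenius and Zionts [9] use comparisons to exclude cones of inferior points. For linear preferences over policies, Shao et al. [14] obtain comparison bounds that are logarithmic in $1/\epsilon$.

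If arbitrary feasible points may be tested, convex minimization needs only polynomially many tests, by work of Nemirovski and Yudin [10] and Protasov [12]. We use their pyramid construction in Section 5. The new ingredient there is a way to move all test points into the permitted set without invalidating the cuts.

Our lower bound hides a random solution behind a function that almost every query sees as a fixed one. This pattern is familiar from submodular optimization [5, 17]. Here it has to be realized by a convex monotone function on the nondominated set of a linear program.

### 3.3 The Revised Normal Boundary Intersection Method

The method of [15] starts at a reference point below $Y$ and moves in direction $e$ until it first meets $Y$. As the reference point varies, the possible intersection points form the set
$$B=\{y\in Y:\ y-te\notin Y\text{ for all }t>0\}\supseteq Y_N .$$
A final check removes the points of $B\setminus Y_N$. We will see that $B$-methods can be exponentially more efficient than $Y_N$-methods.

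## 4 The Limitation of Showing Only Nondominated Points

**The Problem.** Let $n\ge1$, $r\ge3$ and $p=nr$, and write $[r]=\{1,\dots,r\}$. Variables and objectives come in $n$ groups of size $r$. The MOLP is
$$\min\Big(y_{jl}=\sum_{k=1}^r x_{jk}-2x_{jl}\Big)_{j\in[n],\,l\in[r]}\quad\text{subject to}\quad x\ge0,\quad \sum_{k=1}^r x_{jk}\le1\ \ (j\in[n]).\tag{2}$$
One unit of $x_{jl}$ improves objective $(j,l)$ by one and worsens the other objectives of group $j$ by one. Every objective ranges over $[-1,1]$, so $w=2e$.

The objective matrix $C$ is block diagonal with blocks $J-2I$, where $J$ is the matrix of ones. Each block has the inverse
$$\tfrac12\big(J/(r-2)-I\big).\tag{3}$$

**The Nondominated Faces.** For $\rho\in[r]^n$, let $X_\rho$ be the face of $X$ on which $x_{jl}=0$ whenever $l\neq\rho_j$. It is an $n$-dimensional cube.

Suppose that two variables of one group are positive. Decreasing both by the same small amount leaves their own two objectives unchanged and improves the other $r-2$ objectives of the group. Hence every efficient solution lies in some $X_\rho$.

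Conversely, give weight $r-1$ to the objectives $(j,\rho_j)$ and weight $1$ to all others. The weighted sum equals
$$(2r-4)\sum_j\sum_{l\ne\rho_j}x_{jl},$$
and all of $X_\rho$ minimizes it. Since $C$ is invertible, the maximal nondominated faces are exactly the sets $F_\rho=CX_\rho$.

**The Preferences.** Let $m=\lfloor n/3\rfloor$. For $\sigma\in[r]^n$ define
$$u_\sigma(y)=\frac1n\max\Big\{\sum_{j=1}^n y_{j\tau_j}:\ \tau\in[r]^n\text{ differs from }\sigma\text{ in at most }m\text{ positions}\Big\}.\tag{4}$$
This DM cares about objective $\sigma_j$ in group $j$, but protects herself against being mistaken in up to $m$ groups. In other words, she uses a weighted sum with a budget of uncertainty, in the spirit of [2].

The function $u_\sigma$ is a convex piecewise linear preference function, and $u_\sigma(y+te)=u_\sigma(y)+t$. We compare it with
$$u_0(y)=\frac1n\sum_{j=1}^n\max_l y_{jl},$$
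which does not depend on $\sigma$. Let $\alpha(\rho,\sigma)$ be the number of positions in which $\rho$ and $\sigma$ agree. Let $x^\sigma\in X_\sigma$ be the solution with $x_{j\sigma_j}=1$ for all $j$.

**Lemma 5.** *If $\alpha(\rho,\sigma)\le m$, then $u_\sigma=u_0\ge0$ on $F_\rho$. Moreover, $u_\sigma(Cx^\sigma)\le-1/3$.*

*Proof.* Let $x\in X_\rho$ and $t_j=x_{j\rho_j}$. Then $y_{jl}=-t_j$ for $l=\rho_j$ and $y_{jl}=t_j$ otherwise. So
$$u_\sigma(y)\le u_0(y)=\frac1n\sum_jt_j .$$
Changing $\sigma$ in the at most $m$ positions where it agrees with $\rho$ gives an admissible $\tau$ with $\tau_j\ne\rho_j$ for all $j$. This $\tau$ attains the upper bound.

At $Cx^\sigma$, each unchanged position contributes $-1$ to the sum in (4) and each changed position contributes $1$. The value is therefore $(2m-n)/n\le-1/3$. ∎

### 4.1 Analysis of the Number of Questions

We can now prove the lower bound. It also allows some questions that are not restricted to nondominated points.

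**Theorem 6.** *Let $r\ge8$. Consider a randomized method for (2) that makes at most $N$ face queries and asks at most $t$ further yes/no questions of any kind about the preferences. For some $\sigma$, its output is $\frac17$-optimal for $u_\sigma$ with probability at most*
$$2^t(N+1)\,(7/r)^{n/3}.\tag{5}$$

*Proof.* Draw $\sigma$ uniformly from $[r]^n$. For fixed $\rho$, the variable $\alpha(\rho,\sigma)$ is binomial with parameters $n$ and $1/r$. Markov's inequality applied to $(r/2)^{\alpha(\rho,\sigma)}$ gives
$$\Pr[\alpha(\rho,\sigma)>m]\le\Big(\frac32-\frac1r\Big)^n\Big(\frac2r\Big)^{n/3}\le\Big(\frac7r\Big)^{n/3}.\tag{6}$$

Fix the random choices of the method. For each $\beta\in\{0,1\}^t$, simulate a run in which face queries are answered according to $u_0$ and the $i$th yes/no question is answered by $\beta_i$. Stop a simulated run if it would exceed either budget. List the faces queried in these runs, together with one maximal nondominated face containing each output. The list has at most $2^t(N+1)$ faces and does not depend on $\sigma$.

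Suppose that $\alpha(\rho,\sigma)\le m$ for every listed face $F_\rho$. We claim that the true run against $u_\sigma$ is one of the simulated runs. Assume inductively that its history agrees with the simulated runs for all $\beta$ that extend the yes/no answers received so far. If the next question is a face query, that face is on the list, and Lemma 5 shows that the answer agrees with $u_0$. If it is a yes/no question, its answer only fixes the next bit of $\beta$. This proves the claim.

The output $\hat y$ therefore lies on a listed face, so $u_\sigma(\hat y)\ge0$. On the other hand,
$$u_\sigma(Cx^\sigma+w/7)\le-\tfrac13+\tfrac27<0 .$$
Hence $\hat y$ is not $\frac17$-optimal.

By (6) and the union bound, the success probability over $\sigma$ is at most (5). Averaging over the random choices of the method gives the theorem. ∎

For $r=14$, the bound (5) is $2^t(N+1)2^{-p/42}$. A method that succeeds with probability $1/2$ must therefore inspect $2^{\Omega(p)}$ faces or ask $\Omega(p)$ unrestricted yes/no questions. This remains true if the method knows the family (4) in advance.

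The exact cancellations and the block structure in (2) are not needed.

**Theorem 7.** *Let $r\ge 8$, and replace $C$ in (2) by $\tilde C=C+E$, where all entries of $E$ lie in $[0,1/(100p^2)]$. Then Theorem 6 holds with $u_\sigma$ replaced by convex piecewise linear functions $\tilde u_\sigma$, depending on $E$, that are strictly increasing in every objective.*

*Proof.* Decreasing variables does not increase $Ex$. So every efficient solution still lies in some $X_\rho$.

Let $\|\cdot\|$ denote the maximum absolute row sum. By (3), $\|C^{-1}\|=1$, and hence $\|EC^{-1}\|\le1/(100p)$. The Neumann series shows that $\tilde C$ is invertible and that
$$M=C\tilde C^{-1}=(I+EC^{-1})^{-1}\quad\text{satisfies}\quad\|M-I\|<\frac1{50p}.$$
The sets $\tilde CX_\rho$ are thus faces of $\tilde CX$. Every nondominated face lies in one of them, because a point of its relative interior does.

Define
$$v_\sigma(y)=0.98\,u_\sigma(y)+0.02\,\langle e,y\rangle/p,\qquad \tilde u_\sigma(y)=v_\sigma(My).$$
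The function $v_\sigma$ is a maximum of linear forms whose coefficients are at least $1/(50p)$ and sum to $1$. Composing with $M$ changes each coefficient vector by less than $1/(50p)$ in the $\ell_1$ norm. So $\tilde u_\sigma$ is a maximum of linear forms whose coefficients are positive and sum to at most $1.01$.

We have $\tilde u_\sigma(\tilde Cx)=v_\sigma(Cx)$, and $0\le\langle e,Cx\rangle\le p$ on $X$. By Lemma 5, if $\alpha(\rho,\sigma)\le m$, the restriction of $\tilde u_\sigma$ to $\tilde CX_\rho$ is nonnegative and does not depend on $\sigma$. Also
$$\tilde u_\sigma(\tilde Cx^\sigma)\le-0.98/3+0.02<-0.3 .$$
The new ranges are at most $2.01$. Adding one seventh of them raises $\tilde u_\sigma$ by at most $1.01\cdot2.01/7<0.3$. The proof of Theorem 6 now applies unchanged. ∎

### 4.2 Comparison with a Fixed Representation

We next bound the size of a representation that serves all preference functions at once. The proof refines the grid argument of [11] by counting binding constraints instead of grid cells.

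**Theorem 8.** *Suppose that all nondominated faces of (1) have dimension at most $d$, where $1\le d\le p-1$. Let $K=\lceil1/\epsilon\rceil$. There is a set $R\subseteq Y_N$ with*
$$|R|\le\sum_{j=0}^d\binom pjK^j\le\min\{(3pK/d)^d,\ (K+1)^p\}$$
*such that every $y\in Y$ satisfies $\hat y\le y+\epsilon w$ for some $\hat y\in R$.*

*Proof.* For each $i$ with $w_i>0$, choose $\theta_i\in(0,1)$ and call the numbers
$$y^I_i+(k-\theta_i)w_i/K,\qquad k=1,\dots,K,$$
the thresholds of objective $i$. The projection of $Y_N$ onto any $d+1$ coordinates has measure zero. We can therefore choose $\theta$ so that no point of $Y_N$ has more than $d$ coordinates equal to thresholds.

Let $\psi(y)=\sum_i(y_i-y_i^I)^2$. Consider minimizing $\psi$ over $Y$ when some objectives are each bounded above by one of their thresholds. If this problem is feasible, its minimizer is unique and nondominated. Let $R$ be the set of minimizers of all such problems with at most $d$ bounds. The stated estimates of $|R|$ follow by counting these problems.

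Given $y\in Y$, bound each objective $i$ by its smallest threshold that is at least $y_i$, if there is one. Such a threshold is at most $y_i+w_i/K$. If there is none, then $y_i^{AI}\le y_i+w_i/K$. The point $y$ is feasible for this problem, and the minimizer $\hat y$ satisfies $\hat y\le y+\epsilon w$.

At most $d$ of the bounds are binding at $\hat y$. By convexity, deleting the others does not change the minimizer. Hence $\hat y\in R$. ∎

The best member of $R$ is $\epsilon$-optimal, and $|R|-1$ comparisons find it.

To compare this with Theorem 6, we pad the problem (2). Suppose that
$$n\le d\quad\text{and}\quad(r-1)n\le p-1-d.\tag{7}$$
Add $p-nr\ge d-n+1$ objectives, whose vector ranges independently over the convex hull of $d-n+1$ unit vectors. No point of this simplex dominates another. The maximal nondominated faces are now the products of the $F_\rho$ with the simplex, and all have dimension $d$. If $u_\sigma$ ignores the new objectives, Theorem 6 holds as before.

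Let $Q(p,d,\epsilon)$ be the number of comparisons that a $Y_N$-method needs in order to find an $\epsilon$-optimal point with probability at least $1/2$ for every preference function. Here we take the worst case over MOLPs with $p$ objectives and nondominated faces of dimension at most $d$. Choose $n=d$ and $r=\lfloor(p-1)/d\rfloor$ in (7), and count two face queries per comparison. This gives the following result.

**Corollary 9.** *For $\epsilon\le1/7$ and $1\le d\le(p-1)/14$,*
$$\frac14\left(\frac{\lfloor(p-1)/d\rfloor}{7}\right)^{d/3}-\frac12\ \le\ Q(p,d,\epsilon)\ \le\ \left(\frac{3p\lceil1/\epsilon\rceil}{d}\right)^d .$$
*For fixed $\epsilon\le1/7$ and $p\to\infty$, this is $(p/d)^{\Theta(d)}$. The worst case over all MOLPs with $p$ objectives is $2^{\Theta(p)}$.*

The last statement follows from the lower bound with $d=\lfloor(p-1)/14\rfloor$ and the upper bound $(K+1)^p$ of Theorem 8. In the worst case, then, interaction through nondominated points improves on a fixed representation only by a constant factor in the exponent.

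## 5 A Local Shooting Method

We now give a method that needs only polynomially many comparisons. It maintains an ellipsoid that contains all points of $Y$ that may still be better than the best point found. The center of the ellipsoid is usually dominated. We therefore place reference points near the center, shoot them into the permitted set $S$, and let the DM compare their images.

**Shooting Maps.** We write $\operatorname{aff}$ and $\operatorname{ri}$ for the affine hull and the relative interior.

**Definition 10.** Let $z\in\operatorname{ri}Y$. A *shooting map at $z$ into $S$* is a map $A:\operatorname{aff}Y\to\mathbb R^p$ with convex components such that $A(y)\le y$ for all $y\in Y$, and $A(y)\in S$ for all $y$ sufficiently close to $z$.

The inequality $A(y)\le y$ is required on all of $Y$. This is what turns local answers into a valid global cut.

**Lemma 11.** *A shooting map into $S$ exists at every $z\in\operatorname{ri}Y$ in each of the following cases.*

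*(a) $S=Y_N$, and all maximal nondominated faces have dimension $p-1$.*

*(b) $S$ is the set of points of $Y$ within distance $\eta$ of $Y_N$, for any $\eta>0$ and any norm.*

*(c) $S=B$.*

*Proof.* (a) If $\dim Y=p-1$, then $Y=Y_N$ and we take the identity.

Otherwise $z$ is an interior point, so $z-\delta e\in Y$ for some $\delta>0$. Hence there is a nondominated point $\bar y<z$. By assumption it lies on a nondominated facet $F$. Moving it slightly within $F$, we may assume that $\bar y\in\operatorname{ri}F$ and still $\bar y<z$.

Let $\langle\lambda,y-\bar y\rangle\ge0$ be the inequality of this facet, and put $s=z-\bar y>0$. Since $z$ is interior, $\langle\lambda,s\rangle>0$. Define
$$A(y)=y-\frac{\langle\lambda,y-\bar y\rangle}{\langle\lambda,s\rangle}\,s .$$
This affine map satisfies $A(y)\le y$ on $Y$. It maps $\mathbb R^p$ into $\operatorname{aff}F$ and $z$ to $\bar y$. It therefore maps a neighborhood of $z$ into $F$.

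(b) Choose $\bar y\in Y_N$ with $\bar y\le z$, and $\theta\in(0,1)$ with $\theta\|z-\bar y\|<\eta$. Put
$$A(y)=y-(1-\theta)(z-\bar y).$$
This translation preserves $\operatorname{aff}Y$ and satisfies $A(y)\le y$. The point $A(z)=\bar y+\theta(z-\bar y)$ lies in $\operatorname{ri}Y$ at distance less than $\eta$ from $\bar y$. The images of points near $z$ do so too.

(c) Write $Y=\{y:\langle\lambda^i,y\rangle\ge\beta_i\text{ for all }i\}$, and put
$$t(y)=\min_{i:\,\langle\lambda^i,e\rangle>0}\frac{\langle\lambda^i,y\rangle-\beta_i}{\langle\lambda^i,e\rangle},\qquad A(y)=y-t(y)e .$$
The index set is nonempty because $Y$ is bounded. The function $t$ is concave. For $y\in Y$, the value $t(y)\ge0$ is the largest feasible step in direction $-e$. So $A(y)\le y$ and $A(y)\in B$. ∎

**Excluding a Cone.** Fix a shooting map $A$ and put $f=u\circ A$. This function is quasiconvex, because $A$ has convex components and $u$ is monotone and quasiconvex. On $Y$ we have $f\le u$. Near $z$, values of $f$ can be compared by showing points of $S$.

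The next lemma is a form of the cone principle of [9].

**Lemma 12.** *If $f(b^i)\le f(a)$ for $i=1,\dots,k$, then $f(y)\ge f(a)$ for every $y=a+\sum_i\mu_i(a-b^i)$ with $\mu\ge0$.*

*Proof.* Let $\gamma=1+\sum_i\mu_i$, so that $a=(y+\sum_i\mu_ib^i)/\gamma$. Suppose that $f(y)<f(a)$. By continuity, $u(A(y)+\delta e)\le f(a)$ for some $\delta>0$. Convexity of the components of $A$ gives
$$A(a)+\frac\delta\gamma e\ \le\ \frac1\gamma\Big(A(y)+\delta e+\sum_i\mu_iA(b^i)\Big).$$
By quasiconvexity, $u$ is at most $f(a)$ at the right-hand side. By strict monotonicity, $u$ exceeds $f(a)$ at the left-hand side. This contradicts monotonicity. ∎

**Computing a Cut.** Let $q=\dim Y\ge1$. Choose affine coordinates on $\operatorname{aff}Y$ in which the current ellipsoid is the Euclidean unit ball of $\mathbb R^q$, with center $z=0$. We use the pyramid construction of [10, 12].

**Lemma 13.** *Given a shooting map at $z$ into $S$, one can find with $O(p^4\log p)$ comparisons in $S$ a point $\hat y\in S$ and a unit vector $v$ such that*
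$$u(y)\ge u(\hat y)\quad\text{for all }y\in Y\text{ with }\|y\|\le1\text{ and }\langle v,y\rangle\ge\frac1{2q}.$$

*Proof.* Choose $0<h\le1/(4q)$ so that $A$ maps the closed ball of radius $h$ into $S$. Put $\kappa=1/(4q^{3/2})$.

Among the $2q$ points at distance $h$ on the coordinate axes, find a point $a$ with the largest value of $f$. By quasiconvexity, $f\le f(a)$ on their convex hull, which contains the ball of radius $h/\sqrt q$.

Now repeat the following step. Put $v=a/\|a\|$ and complete it to an orthonormal basis $v,v^2,\dots,v^q$. Compare $f(a)$ with the values of $f$ at the points
$$(1-\kappa^2)a\pm\kappa\|a\|v^i,\qquad i=2,\dots,q.\tag{8}$$
If one of them has a strictly larger value, it becomes the new $a$. Otherwise stop.

The points (8) have squared norm $(1-\kappa^2+\kappa^4)\|a\|^2\le(1-\kappa^2/2)\|a\|^2$. Thus all test points stay in the ball of radius $h$. Every new $a$ has a larger value than the first one, so it lies outside the ball of radius $h/\sqrt q$. There are therefore at most $2\kappa^{-2}\ln q=32q^3\ln q$ replacements. Each step uses fewer than $2q$ comparisons.

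At termination, the points (8) and the origin all have value at most $f(a)$. Subtracting these points from $a$ gives positive multiples of $\kappa v\mp v^i$ and of $v$. By Lemma 12, $f(y)\ge f(a)$ whenever
$$\langle v,y-a\rangle\ \ge\ \kappa\sum_{i=2}^q|\langle v^i,y\rangle| .$$
If $\|y\|\le1$ and $\langle v,y\rangle\ge1/(2q)$, the left-hand side is at least $1/(4q)$ and the right-hand side is at most $\kappa\sqrt q=1/(4q)$. For such $y\in Y$ we obtain $u(y)\ge f(y)\ge f(a)$. Take $\hat y=A(a)$. ∎

### 5.1 Analysis of the Method

It remains to combine these cuts with the shallow cut ellipsoid method [7].

**Theorem 14.** *In each of the cases (a), (b) and (c) of Lemma 11, a deterministic $S$-method finds an $\epsilon$-optimal nondominated point for every preference function, using $O(p^6\log p\,\log(p/\epsilon))$ comparisons. The bound does not depend on the size of the MOLP or on $\eta$.*

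*Proof.* The case $q=0$ is trivial. Otherwise start with the Löwner–John ellipsoid of $Y$ in $\operatorname{aff}Y$. It contains $Y$ and has volume at most $q^q\operatorname{vol}Y$ [7].

In each iteration, use coordinates in which the current ellipsoid is the unit ball. If its center is not in $\operatorname{ri}Y$, choose a unit vector $v$ with $\langle v,y\rangle\le0$ on $Y$. Otherwise obtain $v$ and $\hat y$ from Lemma 13. Keep the best point $\hat y$ obtained so far as the incumbent, at the cost of one more comparison.

Put $\nu=1/(2q)$, and take as the next ellipsoid
$$\{y:\ \|y\|^2+\nu(\langle v,y\rangle+1)(\langle v,y\rangle-\nu)\le1\}.$$
It contains every point of the unit ball with $\langle v,y\rangle\le\nu$. Hence any point of $Y$ that is lost in an iteration is no better than the incumbent.

Completing the square shows that the ratio of the volumes is at most $(1+5\nu^2/4)^{q/2}(1+\nu)^{-1/2}$. Since $\nu\le1/2$, the logarithm of this ratio is at most
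$$\frac{5\nu}{16}-\frac{3\nu}8=-\frac1{32q}.$$
After $\lfloor32q^2\ln(q/\epsilon)\rfloor+1$ iterations, the volume is less than $\epsilon^q\operatorname{vol}Y$.

Now let $y\in Y$, and return to the original coordinates. The set $(1-\epsilon)y+\epsilon Y\subseteq Y$ has volume $\epsilon^q\operatorname{vol}Y$, so it contains a point $b$ outside the final ellipsoid. This point was lost in some iteration. Therefore an incumbent $\hat y$ exists, and since $b\le y+\epsilon w$,
$$u(\hat y)\le u(b)\le u(y+\epsilon w).$$
Output any nondominated point that is at most $\hat y$. Multiplying the number of iterations by the bound of Lemma 13 gives the stated count. ∎

The dimension assumption in case (a) cannot be weakened by much. Take $r=14$ and $n=\min\{d,\lfloor(p-1-d)/13\rfloor\}$ in (7). For $n\ge1$ this gives an MOLP whose maximal nondominated faces all have dimension $d$ and which needs at least $2^{n/3}/4-1/2$ comparisons. So the condition that all these faces have dimension at least $p-k$ does not give a polynomial bound when $k/\log p\to\infty$.

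Exact answers are essential in case (b). Suppose that, in problem (2), all points shown are within $\eta$ of $Y_N$ in the maximum norm, and that the DM is reliable only when their values differ by more than $2\eta$. The function $u_\sigma$ is 1-Lipschitz in this norm. She may therefore answer by comparing nearest nondominated points, chosen by a fixed rule. Two face queries simulate such an answer, and Theorem 6 applies again.

## 6 Application

The construction of Section 4 has a consequence for $r$-submodular functions. Huber and Kolmogorov [8] raised the question of minimizing these functions in polynomial time from their values. We record the consequence as a by-product, without a claim of priority.

For $\xi,\zeta\in\{0,1,\dots,r\}^n$, call position $j$ a *conflict* if $\xi_j$ and $\zeta_j$ are nonzero and different. The vectors $\xi\sqcap\zeta$ and $\xi\sqcup\zeta$ are zero at conflicts. Elsewhere they are the componentwise minimum and maximum. A function $g$ is *$r$-submodular* if
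$$g(\xi)+g(\zeta)\ge g(\xi\sqcap\zeta)+g(\xi\sqcup\zeta)\quad\text{for all }\xi,\zeta.$$

These vectors label the efficient extreme points of (2), with $\xi_j=0$ meaning that group $j$ is unused. Take $m=\lfloor2n/5\rfloor$ in (4). At the point labelled $\xi$, the function $nu_\sigma$ has the value
$$g_\sigma(\xi)=|\xi|-2\max\{0,\ \alpha(\xi,\sigma)-m\},$$
where $|\xi|$ is the number of nonzero entries.

**Corollary 15.** *For every $r\ge3$, a randomized algorithm that finds a minimizer of every $r$-submodular function on $\{0,\dots,r\}^n$ with probability at least $1/2$ needs at least $\frac12\exp(2n/225)-1$ function evaluations.*

*Proof.* We first check that $g_\sigma$ is $r$-submodular. Setting both entries of a conflict to zero lowers $|\xi|+|\zeta|$ by two and removes at most one agreement with $\sigma$. It therefore does not increase $g_\sigma(\xi)+g_\sigma(\zeta)$, and it changes neither $\xi\sqcap\zeta$ nor $\xi\sqcup\zeta$. So we may assume that there are no conflicts.

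Passing from $\xi,\zeta$ to $\xi\sqcap\zeta,\xi\sqcup\zeta$ then preserves the sum of the support sizes and the sum of the agreement counts. It also moves the two counts weakly apart. The required inequality follows from the convexity of $\max\{0,\cdot-m\}$.

For uniform $\sigma$ and fixed $\xi$, Hoeffding's inequality gives
$$\Pr[g_\sigma(\xi)\ne|\xi|]\le\exp\big(-2n(2/5-1/3)^2\big)=\exp(-2n/225).$$
On the other hand, $g_\sigma(\sigma)=2m-n<0$. As in Theorem 6, simulate the algorithm with the answers $|\xi|$, and apply the union bound to its $N$ queries and its output. The success probability is at most $(N+1)\exp(-2n/225)$. ∎

## 7 Conclusion

Showing only nondominated points can make the choice of a final solution exponentially harder, even for a linear program and convex preferences. In the worst case, and at fixed accuracy $\epsilon\le1/7$, interaction of this kind is only polynomially better than inspecting a fixed representation. With exact answers, the difficulty disappears when all maximal nondominated faces have dimension $p-1$, or when slightly dominated points may be shown.

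The results concern growth in $p$, and the constants have not been optimized. The method of Section 5 may compare points that are very close together, and we have not bounded its computation time. We have also not settled whether polynomially many comparisons of nondominated points suffice when all maximal nondominated faces have dimension at least $p-k$ for a fixed $k\ge2$.
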